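# Online $k$-means on Arbitrary Data Streams Is as Easy to Approximate as Batch $k$-means

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online $k$-means clustering, a learner announces its centers before each data point arrives and pays the squared distance from that point to the nearest center. We show that this restriction costs nothing in the approximation factor, even on adversarial, unbounded, high-dimensional streams.

Given any $\alpha$-approximation algorithm for batch $k$-means as a black box, we construct an online algorithm with only $k$ centers whose expected loss is at most $(1+\epsilon)\alpha$ times the best loss in hindsight, plus an additive term. For fixed $\epsilon$ and $\alpha$, this term is a constant times the sum of the $\mathrm{poly}(k)$ largest squared distances from a point to its nearest predecessor, and each step takes $\mathrm{poly}(k,d,\log n)$ time, memory and black-box calls. A converse reduction shows that the best polynomial-time approximation factors of the online and batch problems are equal.

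## 1 Introduction

Online learning asks what can be guaranteed when data arrives one item at a time and obeys no statistical model. We ask this question for $k$-means clustering, and compare the answer with what can be guaranteed when all the data is available at once.

The cost of centers $S\subset\mathbb R^d$ on data $X$ is $\mathcal L(X,S)=\sum_{x\in X}d(x,S)^2$, and $\mathcal L_k(X)$ is the least cost of $k$ centers. The batch problem of approaching $\mathcal L_k(X)$ is APX-hard [ACKS15]. In polynomial time one can achieve a factor of $3+\ln2+\epsilon$ in general [ACC+26], and $1+\epsilon$ in fixed dimension [CKM16, FRS16].

In the online problem [D08], the following happens at each time $t$:

- a point $x_t$ is revealed;
- if $t\ge2$, the learner pays $d(x_t,S_{t-1})^2$;
- the learner chooses new centers $S_t$.

The total payment is compared with $\mathcal L_k(X_n)$, where $X_n=(x_1,\dots,x_n)$.

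For bounded data, Cohen-Addad, Guedj, Kanade and Rom [CGKR21] come within a factor $1+\epsilon$ of this benchmark, plus sublinear regret, in exponential time. For arbitrary data, Bhattacharjee, Imola, Moshkovitz and Dasgupta [BIMD23] give an efficient algorithm with $O(k\log^6n)$ centers and loss $O(\mathcal L_k(X_n)+\Lambda(X_n))$, where
$$\Lambda(X_n)=\sum_{t=2}^n d(x_t,X_{t-1})^2 .$$
They also show that a term of this kind is unavoidable. These results leave a basic question open. *What approximation factor can an efficient learner achieve with $k$ centers, and is it worse than in the batch problem?*

We show that it is exactly the batch factor. The proof has three main ideas.

First, we run the batch algorithm on a *forecast* of the next point, rather than on past data. The forecast is chosen so that, in expectation, the resulting centers do as well on the true point as on the forecast. The batch guarantee is used once per forecast, so its error never compounds.

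Second, forecasts need only be accurate on average, in mass, mean and second moment, within regions that an optimal solution can serve with one center. We keep a tree of candidate regions. Its metric combines Euclidean distance with a random projection, so that only $\mathrm{poly}(k)$ regions per scale matter.

Third, accuracy in each region is enforced by a bettor whose starting capital the learner must pay for. Funding every region in proportion to its squared radius is too expensive. We discount the capital by the cube of a local point count, which lets us charge all scales to the data with no logarithmic loss.

Let $\Lambda_K(X_n)$ be the sum of the $K$ largest terms of $\Lambda(X_n)$.

**Theorem 1 (Upper Bound).** *Let $\mathcal A$ be an $\alpha$-approximation algorithm for weighted batch $k$-means, and let $0<\epsilon\le1/10$. There is an integer*
$$K=k\cdot(1/\epsilon)^{O(\min\{d,\ \epsilon^{-2}\log(k/\epsilon)\})}$$
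*such that Algorithm 1 satisfies the following for every sequence $X\subset\mathbb R^d$ and every $n\ge2$.*

1. *(Approximation Factor)*
$$\mathbb E\sum_{t=2}^n d(x_t,S_{t-1})^2\le(1+O(\epsilon))\,\alpha\,\mathcal L_k(X_n)+\alpha\,\epsilon^{-O(1)}\Lambda_K(X_n).$$
2. *(Center Complexity) $|S_n|\le k$.*
3. *(Memory and Time Complexity) Step $n$ uses $\mathrm{poly}(K,d,\log n)$ time, memory and calls to $\mathcal A$. These quantities are also at most $\mathrm{poly}(n,k,d,1/\epsilon)$.*

The algorithm needs no bound on the length, diameter or aspect ratio of the stream. For fixed $\epsilon$ we have $K=\mathrm{poly}(k)$ in every dimension, and $K=O(k)$ in fixed dimension. On bounded data the additive term does not grow with $n$.

The factor $\alpha$, the randomization, and a polynomial dependence on $1/\epsilon$ are all necessary.

**Theorem 2 (Lower Bound).** *Suppose an online algorithm outputs at most $k$ centers and has expected loss at most $\beta\mathcal L_k(X_n)+\gamma\Lambda(X_n)$ for all $X$ and $n$.*

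1. *If $\beta\geq 1$ is constant, $\gamma=\mathrm{poly}(k,d)$ and each step takes polynomial time, then batch $k$-means has a randomized polynomial-time $(\beta+\epsilon)$-approximation for every fixed $\epsilon>0$.*
2. *If the algorithm is deterministic and $d\ge k$, then $\beta\ge(k+1)/4$.*
3. *If $k=d=2$ and $\beta=1+\epsilon$, then $\gamma=\Omega(1/\epsilon)$ as $\epsilon\to0$.*

**Corollary 3.** *Call $\beta$ achievable if a polynomial-time online algorithm with $k$ centers has expected loss $\beta\mathcal L_k(X_n)+O(\Lambda_{\mathrm{poly}(k)}(X_n))$ on all streams. The infimum of the achievable factors equals the infimum of the factors of randomized polynomial-time batch algorithms. In particular, $3+\ln2+\epsilon$ is achievable in general, and $1+\epsilon$ is achievable in every fixed dimension.*

Our algorithm is not meant to be practical: it uses the ellipsoid method, and its exponents are large. Its guarantee holds in expectation, whereas that of [BIMD23] holds with high probability. We do not know whether $K$ can be reduced to $\mathrm{poly}(k/\epsilon)$.

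## 2 Related Work

The closest papers are [CGKR21, BIMD23] and that of Gogate, Lu, Woodruff and Zhou [GLWZ26]. For data in the unit ball, the last obtains loss $(1+O(\epsilon))\mathcal L_k+O(\epsilon n)+o(n)$ in time exponential in $k$. It observes that a random projection need only preserve the $k$ distances from each point to the optimal centers, and we use the same observation. Related uses of projections appear in [MMR19] and in a factor-preserving reduction for private clustering [GKM20].

For online $k$-median in bounded finite metrics, constant factors plus sublinear regret follow from rounding a linear program [FPS21, HGKP26]. These factors are tied to the relaxation and its rounding. A batch-to-online transformation is known when points arrive in random order [DY23].

Kakade, Kalai and Ligett [KKL09] convert approximation algorithms into online algorithms for bounded linear problems of small dimension; see also [HHLL18]. No efficient conversion exists for general problems [HK16].

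Our forecasts follow the defensive forecasting method [VTS05]. Playing responses to auxiliary forecasts appears in [BS15]. Farina and Perdomo [FP26] combine this approach with expected variational inequalities [ZAT+25], as we do. Our bettors are a variant of coin betting [OP16], and our tree is a variant of navigating nets and cover trees [KL04, BKL06]. What is new is the choice of statistics to forecast, the funding and deletion rules, and the analysis that charges their cost to $\Lambda_K$.

## 3 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm. A *scale* is a number $2^j$ with $j\in\mathbb Z$, and sums over $r$ range over scales. Constants in $O(\cdot)$ are absolute in all proofs.

**Setting.** As in [BIMD23], the sequence may depend on the algorithm but not on its random choices. Real arithmetic has unit cost. We assume $x_2\ne x_1$, since initial copies of $x_1$ can be served for free and then ignored.

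The algorithm $\mathcal A$ takes finitely many weighted points and returns at most $k$ centers whose weighted cost is within a known factor $\alpha\ge1$ of optimal. We treat $\mathcal A$ as deterministic. Section 6 extends the result to randomized and unweighted algorithms.

## 4 The Additive Parameter, $\Lambda_K$

An additive $O(\Lambda)$ is too coarse for discussing exact approximation factors. If $x_1,\dots,x_n$ are orthonormal, then $\mathcal L_k(X_n)=n-k$ and $\Lambda(X_n)=2(n-1)$, so the additive term hides the factor. We therefore use a smaller parameter.

**Definition 4.** $\Lambda_K(X_n)$ is the maximum of $\sum_{t\in T}d(x_t,X_{t-1})^2$ over sets $T\subseteq\{2,\dots,n\}$ with $|T|\le K$.

Thus $\Lambda_K(X_n)\le\min\{\Lambda(X_n),K\operatorname{diam}(X_n)^2\}$. In the other direction we have the following.

**Lemma 5.** *In any metric, $\Lambda(X_n)\le4\mathcal L(X_n,C)+\Lambda_k(X_n)$ for every set $C$ of $k$ centers.*

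*Proof.* Group the points by their nearest center. The first points of the groups contribute at most $\Lambda_k(X_n)$. Any other $x_t$ has an immediate predecessor $x_s$ in its group, and $d(x_t,x_s)^2\le2d(x_t,C)^2+2d(x_s,C)^2$. Each point is a predecessor at most once. ∎

**Proof idea of Theorem 2.** For part 1 we feed the learner random samples from a batch instance, in the spirit of the reduction in [CGKR21]. Moving distant groups of points closer together first makes $\Lambda$ negligible. Parts 2 and 3 use the vertices of a simplex. Appendix A has the details.

## 5 Algorithm Description

### 5.1 Motivation: Why Direct Reductions Fail

The obvious reduction plays $\mathcal A(X_t)$ at time $t$. By Theorem 2, it loses a factor $\Omega(k)$ even when $\mathcal A$ is a deterministic exact solver.

Alternatively, one could round the data to a grid, so that the loss is linear in the indicator vector of $x_t$, and apply [KKL09]. This needs a bounding box and exponentially many grid points. Its additive term also scales with the squared diameter, which can be much too large. For $X=(1,2,\dots,k)$ we have $\mathcal L_k+\Lambda=k-1$, while the squared diameter is $(k-1)^2$.

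### 5.2 Our Algorithm

Set
$$\eta=\epsilon^3,\qquad \sigma=24/\epsilon,\qquad m=\lceil8\epsilon^{-2}\ln(2k/\epsilon^{90})\rceil,$$
$$K=\lceil k(13/\epsilon)^{\min(d,m)}\rceil,\qquad M=\lceil K/\epsilon^9\rceil .$$
Draw $\Pi\in\mathbb R^{m\times d}$ with independent $N(0,1/m)$ entries, and define the metric
$$\rho(x,y)=\sqrt{\|x-y\|^2+\sigma^2\|\Pi(x-y)\|^2}\ \ge\ \|x-y\| .$$
Let $D_t=\max_{s\le t}\rho(x_s,x_1)$. Let $R_t$ be the least scale that is at least $D_t$, with $R_1=0$, and put $\theta_t=R_t/(Mt^2)$. Round $t$ is *ordinary* if $\rho(x_t,x_1)\le2R_{t-1}$.

The algorithm keeps a tree. Each node $v=(a_v,r_v)$ consists of a data point $a_v$, its *anchor*, and a scale $r_v$.

> **Algorithm 1.** Start with an empty tree and $S_1=\{x_1\}$. For $t=2,3,\dots$:
>
> 1. **Settle bets.** If round $t$ is ordinary, update every node by (2).
> 2. **Raise the root.** If $R_t>R_{t-1}$, delete the root, if any, and create $(x_1,r)$ for every scale $r>\theta_t$ with $R_{t-1}\le r\le R_t$.
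> 3. **Insert.** For each scale $\theta_t<r<R_t$ in decreasing order, create $(x_t,r)$ unless some node of scale $r$ has its anchor within $\rho$-distance $r$ of $x_t$.
> 4. **Fund.** Give each new node $v$ the wealth $W_v=w_v$ defined in (1), and set $\Delta_v=0$.
> 5. **Flush.** Let $\phi_t$ be the maximum of $\theta_t$ and all scales that hold $M$ nodes. Delete every node of scale at most $\phi_t$.
> 6. **Play.** Compute forecasts $\nu_i$ and probabilities $\lambda_i$ satisfying (4). Output $S_t=S_{\nu_i}$ with probability $\lambda_i$, and record $\bar\nu_t=\sum_i\lambda_i\nu_i$.

**The tree.** The nodes created in line 2 form a path below the new root $(x_1,R_t)$. The children of the old root pass to the new node $(x_1,R_{t-1})$. If that node is not created, they are flushed in the same step. A root therefore remains the root for its whole life.

The parent of a node created in line 3 is any node of scale $2r$ whose anchor is within $\rho$-distance $2r$ of $x_t$. The root or the previous iteration supplies one. Hence the ball $B_v=\{x:\rho(x,a_v)\le2r_v\}$ lies inside the ball of the parent of $v$. The Euclidean balls with the same centers and radii are nested too.

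**Forecasts.** A *labelled point* is a pair $z=(u,x)$, where $u$ is a current node and $\|x-a_u\|\le2r_u$. It *visits* $u$ and all ancestors of $u$. In an ordinary round, line 1 picks a node $u_t$ of smallest scale with $x_t\in B_{u_t}$ and sets $z_t=(u_t,x_t)$.

A *forecast* $\nu$ is a finitely supported distribution on labelled points. We write $f(\nu)=\mathbb E_{z\sim\nu}f(z)$.

**Betting.** Let $\xi_v(x)=(x-a_v)/(2r_v)$. Node $v$ monitors the vector
$$\psi_v(u,x)=\tfrac12\big(1,\ \xi_v(x),\ \|\xi_v(x)\|^2,\ r_u^2/r_v^2\big)\cdot\mathbb 1[(u,x)\text{ visits }v],$$
which has norm at most 1.

A node $v$ created at time $t$ is *original* if $r_v>\phi_s$ for all $s<t$. For an original node, let $h_v$ be the number of distinct anchors present at line 4 within $\rho$-distance $r_v/2$ of $a_v$. For other nodes let $h_v=1$. The starting wealth is
$$w_v=\eta\,r_v^2/h_v^3. \tag{1}$$
With $y_v=\eta\Delta_v/\sqrt{1+\eta^2\|\Delta_v\|^2}$, line 1 performs
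$$e_v=\psi_v(\bar\nu_{t-1})-\psi_v(z_t),\qquad W_v\leftarrow W_v(1+\eta\langle y_v,e_v\rangle),\qquad\Delta_v\leftarrow\Delta_v+e_v. \tag{2}$$
Wealth stays positive. If $H(z)=\eta\sum_vW_v\langle y_v,\psi_v(z)\rangle$ is formed before the update, then total wealth increases by exactly $H(\bar\nu_{t-1})-H(z_t)$.

**Center selection.** Given $\nu$, let $\pi_u$ be the probability of label $u$, and let $\mu_u$ be the mean of $x$ given $u$ (or $a_u$ if $\pi_u=0$). Run $\mathcal A$ on the points $\mu_u$ with weights $\pi_u$. Let $S_\nu$ be the Euclidean projection of its output onto $\{x:\|x-x_1\|\le2R_t\}$. This ball contains every $\mu_u$, so projecting does not increase the cost.

Let $s_u\in S_\nu$ be nearest to $\mu_u$, and put $Q_\nu(u,x)=\|x-s_u\|^2\ge d(x,S_\nu)^2$. For every fixed $c$,
$$\mathbb E_\nu[\|x-c\|^2\mid u]=\mathbb E_\nu[\|x-\mu_u\|^2\mid u]+\|\mu_u-c\|^2 .$$
So for any assignment $u\mapsto c(u)$ that uses at most $k$ centers,
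$$Q_\nu(\nu)\le\alpha\,\mathbb E_{(u,x)\sim\nu}\|x-c(u)\|^2. \tag{3}$$

**Putting it all together.** Let $P(u,x)=4r_u^2/\epsilon^2$, a penalty for coarse labels, and let $F_\nu=Q_\nu/\alpha-P-H$. Line 6 requires
$$\sum_i\lambda_iF_{\nu_i}(z)\le\sum_i\lambda_iF_{\nu_i}(\nu_i)+R_t^2/t^4\qquad\text{for every labelled point }z. \tag{4}$$
We find such a mixture with the following consequence of the ellipsoid method.

**Lemma 6** ([ZAT+25, Theorem 4.1], for constant deviations; see also [NOR10]). *Let $Z\subset\mathbb R^p$ be convex and compact with a separation oracle. Suppose that, within its affine hull, $Z$ lies between two balls whose radii have ratio $\mathrm{poly}(p)$, and that $Z$ has diameter $O(1)$. Let $F:Z\to\mathbb R^p$ be any map, not necessarily continuous, with $\|F\|\le B$. Using $\mathrm{poly}(p,\log(B/\delta))$ time and evaluations of $F$, one can find $\zeta_i\in Z$ and probabilities $\lambda_i$ such that $\sum_i\lambda_i\langle F(\zeta_i),\zeta-\zeta_i\rangle\le\delta$ for all $\zeta\in Z$.*

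On each label $u$, the functions $Q_\nu$, $P$, $H$ and $\psi_v$ are linear in $(1,\xi_u,\|\xi_u\|^2)$. Their expectations under a forecast are therefore linear in its moments
$$(\pi_u,p_u,\kappa_u)=\mathbb E\big[(1,\xi_u,\|\xi_u\|^2)\,\mathbb 1[\text{label}=u]\big].$$
The moment vectors form the convex set
$$Z=\Big\{(\pi_u,p_u,\kappa_u)_u:\ \textstyle\sum_u\pi_u=1,\ \ 0\le\kappa_u\le\pi_u,\ \ \|p_u\|^2\le\pi_u\kappa_u\Big\}.$$
Indeed, each $\zeta\in Z$ is realized by a forecast $\nu$ with two atoms per label, placed at $\xi_u=\pm\sqrt{\kappa_u/\pi_u}$ times a unit vector parallel to $p_u$.

Separation over $Z$ is explicit, and $Z$ lies in a ball of radius 2. If there are $J$ nodes, it contains a relative ball of radius $1/(8J)$ around $(1/J,0,1/(2J))_u$. Taking $F(\zeta)$ to be the coefficient vector of $F_\nu$ in Lemma 6 gives (4).

## 6 Analysis of Algorithm 1

Fix $n$ and an optimal set $C$ of $k$ centers for $X_n$. We abbreviate $\mathcal L_k(X_n)$ and $\Lambda_K(X_n)$ to $\mathcal L_k$ and $\Lambda_K$. Let $\Lambda^\rho$ and $\Lambda_K^\rho$ be the parameters of $X_n$ in the metric $\rho$.

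Let $g(x)=\min_{c\in C}\rho(x,c)$, and let $c_v\in C$ attain $g(a_v)$. Call $x$ *distorted* if $\big|\|\Pi(x-c)\|^2-\|x-c\|^2\big|>\epsilon\|x-c\|^2$ for some $c\in C$. Put
$$G=\sum_{t\le n}g(x_t)^2,\qquad G'=\sum_{t\le n}g(x_t)^2\,\mathbb 1[x_t\text{ is distorted}].$$

A node $v$ is *far* if $g(a_v)>r_v/\epsilon$. It is a *frontier* node if it is far and is either a root or the child of a node that is not far. Neither property changes during a node's life. Among all nodes created by time $n$, let $\mathcal F$ be the set of frontier nodes, and define
$$U_1=\sum_v\frac{r_v^2}{h_v^3},\qquad U_2=\sum_{v\in\mathcal F}r_v^2(1+\ln h_v),\qquad U_3=\sum_{\substack{t\le n\text{ ordinary}\\ u_t\text{ not far}}}r_{u_t}^2 .$$

The proof has three steps. First, we bound the loss by these geometric quantities (Section 6.1).

**Proposition 7.** *For every $\Pi$,*
$$\frac1\alpha\,\mathbb E\Big[\sum_{t=2}^nd(x_t,S_{t-1})^2\,\Big|\,\Pi\Big]\le(1+O(\epsilon))\mathcal L_k+O\big(\epsilon^3(G+U_1)+\epsilon^{-6}(U_2+U_3)+G'+\Lambda_1^\rho\big).$$

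Second, we charge the tree to the data (Appendix B.1).

**Proposition 8.** *For every $\Pi$,*
$$U_1=O(G+\Lambda_K^\rho),\qquad U_2+U_3=O\big(\epsilon^9G+\epsilon^{-36}(\Lambda_K^\rho+G')\big).$$

Third, we average over the projection (Appendix B.2).

**Proposition 9.** *We have*
$$\mathbb EG=O(\epsilon^{-2}\mathcal L_k),\qquad \mathbb EG'=O(\epsilon^{43}\mathcal L_k),\qquad \mathbb E\Lambda_K^\rho=O(\epsilon^{-2}\Lambda_K+\epsilon^{43}\mathcal L_k).$$

*Proof of Theorem 1.*

**Approximation Factor.** By Propositions 7 and 8, the conditional expected loss divided by $\alpha$ is at most
$$(1+O(\epsilon))\mathcal L_k+O\big(\epsilon^3G+\epsilon^{-42}(\Lambda_K^\rho+G')\big).$$
By Proposition 9, this has expectation at most $(1+O(\epsilon))\mathcal L_k+O(\epsilon^{-44})\Lambda_K$.

**Center Complexity, Memory and Time.** Each $S_\nu$ has at most $k$ points. At time $t$ the tree has $O(\log(Mt))$ scales, each with at most $\min(M,t)$ nodes. Only the moments of $\bar\nu_t$ need to be stored.

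It remains to bound $B/\delta$ in Lemma 6. We have $0\le Q_\nu\le16R_t^2$ and $0\le P\le4R_t^2/\epsilon^2$. So by (4), total wealth grows by $O(R_t^2/\epsilon^2)$ per step, including the funding of new nodes. Hence $|F_\nu|=O(tR_t^2/\epsilon^2)$ everywhere, and its coefficients on each label obey the same bound. Thus $B/\delta=\mathrm{poly}(M,t)$, and part 3 follows. ∎

**Other batch algorithms.** The proof below tolerates an additional expected error of $O(\alpha R_t^2/t^4)$ in (3). If $\mathcal A$ is randomized and succeeds with probability $1/2$, we repeat each call logarithmically many times and keep the best answer. Then all calls in step $t$ succeed except with probability $t^{-4}$. If $\mathcal A$ accepts only unweighted inputs, we round the $J$ weights to multiples of $1/(Jt^4)$, and the time per step remains polynomial in $t$. Together with Theorem 2, this proves Corollary 3.

### 6.1 Proof of Proposition 7: Bounding the Loss by Betting

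We first show that a node whose forecasts are inaccurate becomes rich. From now on, $W_v$ and $\Delta_v$ denote the values at time $n$, or at deletion if that is earlier. Let $N_v$ count the ordinary rounds up to time $n$ in which $z_t$ visits $v$.

**Lemma 10.** $\ \|\Delta_v\|\le12\eta N_v+\frac2\eta\big(1+\ln(W_v/w_v)\big)$.

*Proof.* The function $\Psi(a)=\sqrt{1+\|a\|^2}$ has Hessian at most the identity, and $y_v$ is its gradient at the current value of $\eta\Delta_v$. Also $\ln(1+s)\ge s-s^2$ for $|s|\le1/2$. So each update raises $\ln W_v$ by at least the increase in $\Psi(\eta\Delta_v)$ minus $\frac32\eta^2\|e_v\|^2$. Summing,
$$\ln(W_v/w_v)\ge\eta\|\Delta_v\|-1-\tfrac32\eta^2\sum\|e_v\|^2 .$$
Let $\hat N_v$ be the total forecast probability of visiting $v$ over these updates. The first coordinate of $\Delta_v$ is $(\hat N_v-N_v)/2$. Since $\|e_v\|\le2$,
$$\sum\|e_v\|^2\le2(\hat N_v+N_v)\le4N_v+4\|\Delta_v\| .$$
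Substitute this and use $6\eta^2\le\eta/2$. ∎

*Proof of Proposition 7.*

**Rounds that are not ordinary.** In such a round $D_t=\rho(x_t,x_1)>2R_{t-1}\ge2D_{t-1}$. The loss is at most $4D_t^2$, and $\rho(x_t,X_{t-1})\ge D_t/2$. These values of $D_t$ grow geometrically, so the total loss in these rounds is $O(\Lambda_1^\rho)$.

Following nearest predecessors back to $x_1$ gives $D_t\le t\sqrt{\Lambda_1^\rho}$ for all $t\le n$. Hence
$$\sum_{t\le n}R_t^2/t^4=O(\Lambda_1^\rho). \tag{5}$$
In the rest of this proof, $t$ ranges over ordinary rounds.

**Assigning labels to $C$.** A child $v$ of a far node is far, because $g(a_v)>2r_v/\epsilon-2r_v\ge r_v/\epsilon$. So a labelled point visits exactly one frontier node if its label is far, and none otherwise. A frontier node other than a root satisfies
$$g(a_v)\le2r_v/\epsilon+2r_v\le3r_v/\epsilon. \tag{6}$$

For $v\in\mathcal F$, let $f_v(x)=\|x-c_v\|^2$ if $\|a_v-c_v\|\le3r_v/\epsilon$. Otherwise $v$ is a root, and we let $f_v$ be the constant $(\|a_v-c_v\|+2r_v)^2$. In both cases, whenever $\|x-a_v\|\le2r_v$,
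$$\|x-c_v\|^2\le f_v(x)\le(1+O(\epsilon))\|x-c_v\|^2 .$$
For $z=(u,x)$, define $q_v(z)=(f_v(x)-P(z))\,\mathbb 1[z\text{ visits }v]$ and $q=\sum_{v\in\mathcal F}q_v$.

Assign a far label $u$ to $c(u)=c_v$, where $v$ is the frontier node it visits. Assign any other label to $c(u)=c_u$, in which case $\|x-c_u\|^2\le(1/\epsilon+2)^2r_u^2\le P(z)$. Thus $\|x-c(u)\|^2\le P(z)+q(z)$ for every labelled point. By (3), every forecast satisfies
$$Q_\nu(\nu)/\alpha-P(\nu)\le q(\nu).$$

Now apply (4) from step $t-1$ to $z_t$ and sum over $t$. The terms involving $H$ add up to the change in wealth. With $\mathrm{Loss}$ denoting the conditional expected loss in ordinary rounds, (5) gives
$$\frac{\mathrm{Loss}}\alpha+\sum_v(W_v-w_v)\le\sum_t(P+q)(z_t)+\sum_t\big(q(\bar\nu_{t-1})-q(z_t)\big)+O(\Lambda_1^\rho). \tag{7}$$

**The first sum on the right of (7).** Rounds whose label is not far contribute $4U_3/\epsilon^2$. Any other round contributes $f_v(x_t)$, where $v$ is the frontier node visited. Since $x_t\in B_v$,
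$$r_v\le2\epsilon g(x_t),\qquad\rho(x_t,c_v)\le g(x_t)+4r_v\le(1+8\epsilon)g(x_t). \tag{8}$$
If $x_t$ is not distorted, then $\rho(x_t,c)^2$ is within a factor $1\pm\epsilon$ of $(1+\sigma^2)\|x_t-c\|^2$ for all $c\in C$. So (8) gives $f_v(x_t)\le(1+O(\epsilon))d(x_t,C)^2$. If $x_t$ is distorted, (8) still gives $f_v(x_t)=O(g(x_t)^2)$. The first sum is therefore at most
$$(1+O(\epsilon))\mathcal L_k+O(G'+\epsilon^{-2}U_3).$$

**The second sum.** Expand
$$\|x-c_v\|^2=\|a_v-c_v\|^2+4r_v\langle\xi_v,a_v-c_v\rangle+4r_v^2\|\xi_v\|^2 .$$
When $\|a_v-c_v\|\le3r_v/\epsilon$, this shows that $q_v=\langle\omega_v,\psi_v\rangle$ for a fixed vector with $\|\omega_v\|\le20r_v^2/\epsilon^2$. In the other case every labelled point visits $v$. The constant $f_v$ then cancels in $q_v(\bar\nu_{t-1})-q_v(z_t)$, and the remaining term $-P$ has such a representation.

By Lemma 10, node $v$ contributes at most
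$$20\epsilon^{-2}r_v^2\|\Delta_v\|\le240\,\epsilon\,r_v^2N_v+A_v\big(1+\ln(W_v/w_v)\big),\qquad A_v=40\epsilon^{-5}r_v^2 .$$
By (8), $\sum_{v\in\mathcal F}r_v^2N_v\le4\epsilon^2G$. Since $1+\ln s\le s$,
$$A_v\big(1+\ln(W_v/w_v)\big)\le W_v+A_v\ln(A_v/w_v)=W_v+O\big(\epsilon^{-6}r_v^2(1+\ln h_v)\big).$$
So the second sum is at most $\sum_{v\in\mathcal F}W_v+O(\epsilon^3G+\epsilon^{-6}U_2)$.

The left side of (7) absorbs the terms $W_v$, and $\sum_vw_v=\epsilon^3U_1$. This proves the proposition. ∎

## A Proof of Theorem 2

**Part 1.** Assume $\epsilon\le1$. Let $Y$ be a batch instance with $N$ points, more than $k$ of them distinct. Farthest-first traversal finds $w>0$ and $k+1$ points at mutual distance at least $w$, such that the first $k$ cover $Y$ at radius $w$. Hence $w^2/2\le\mathcal L_k(Y)\le Nw^2$.

Let $\ell=3w\sqrt{\beta N}$, and join points at distance at most $\ell$. Each component has diameter less than $N\ell$. Translate the $j$th component so that one of its points lies at $(3jN\ell,0,\dots,0)$. The new instance $Y'$ has diameter at most $5N^2\ell$, and its components are still more than $\ell$ apart.

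In either instance, a cluster meeting two components costs more than $\ell^2/2>2\beta\mathcal L_k(Y)$. All other clusters have the same cost about their centroids in both instances. So $\mathcal L_k(Y')=\mathcal L_k(Y)$, and a $(\beta+\epsilon)$-approximate partition of $Y'$ is also one of $Y$.

Feed the learner $n$ independent uniform samples from $Y'$. At most $N$ terms of $\Lambda(X_n)$ are nonzero, so $\Lambda(X_n)\le450\beta N^6\mathcal L_k(Y)$. Also $\mathbb E\mathcal L_k(X_n)\le\frac nN\mathcal L_k(Y)$. Since $x_t$ is independent of $S_{t-1}$,
$$\frac{n-1}N\,\mathbb E\min_{t<n}\mathcal L(Y',S_t)\le\Big(\frac{\beta n}N+450\beta\gamma N^6\Big)\mathcal L_k(Y).$$
For polynomially large $n$, the best $S_t$ has expected cost at most $(\beta+\epsilon/2)\mathcal L_k(Y)$. Markov's inequality and $O(\beta/\epsilon)$ repetitions finish the proof.

**Part 2.** This is a Euclidean version of a lower bound in [FPS21]. Take $k+1$ points at mutual distance 1. One of them is at distance at least $1/2$ from all of $S_{t-1}$; let it be $x_t$. The algorithm is deterministic, so this sequence can be fixed in advance. The loss is at least $(n-1)/4$, while $\mathcal L_k(X_n)\le n/(k+1)$ and $\Lambda(X_n)\le k$. Let $n\to\infty$.

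**Part 3.** Draw points independently and uniformly from the vertices of a unit equilateral triangle. Two vertices always share a nearest center, so the expected loss is at least $(n-1)/6$. In hindsight, put one center on the most frequent vertex and the other midway between the remaining two. This gives $\mathbb E\mathcal L_2(X_n)\le n/6-c\sqrt n$ for an absolute constant $c>0$. Since $\Lambda(X_n)\le2$, we get $2\gamma\ge c\sqrt n-(\epsilon n+1)/6$. Take $n=\lceil(3c/\epsilon)^2\rceil$. ∎

## B Proof of Theorem 1

### B.1 Proof of Proposition 8: Charging the Tree to the Data

Distances here are in $\rho$ unless a norm is written. Let $\phi^*=\max_{t\le n}\phi_t$ and $\Phi=\sum_{t\le n}\phi_t^2$. A node is *large* if $r_v>\phi^*$, and *small* otherwise. Large nodes are original. We use three facts.

- **(F1)** Nodes of scale $r$ that are present together have anchors more than $r$ apart, and number at most $M$. This applies to the set of all original non-root nodes of scale $r$, because none is deleted before the last is created. Each scale has at most one root during the run.
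- **(F2)** During the run, each $x_s$ is used as the anchor of at most one non-root node per scale.
- **(F3)** Let $\phi^*<r\le R_t$. From the end of line 3 of step $t$ until the next step, every point of $X_t$ is within $r$ of an anchor of scale $r$.

To see (F3), consider $x_s$ with $s\le t$. If $r<R_s$, then line 3 of step $s$ provides a suitable node, which is not deleted by time $n$. Otherwise $x_s$ is within $r$ of $x_1$, and line 2 maintains a node $(x_1,r)$.

We begin with the small nodes.

**Lemma 11.** *We have $M\Phi=O(G+\Lambda_1^\rho)$. Moreover, if a set $V$ of small nodes never has more than $J\ge1$ members of one scale present together, then $\sum_{v\in V}r_v^2=O(J\Phi)$.*

*Proof.* By (5), steps with $\phi_t=\theta_t$ contribute $O(\Lambda_1^\rho)$ to $M\Phi$. Any other step deletes $M$ non-root nodes of scale $r=\phi_t$. By (F1), at least $M-k\ge M/2$ of their anchors have $g>r/2$. By (F2), these steps contribute at most $2\sum_s\sum_{r<2g(x_s)}r^2=O(G)$.

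For the second claim, the members flushed at time $t$ contribute $O(J\phi_t^2)$. Those present at the end, and those deleted as roots, contribute $O(J\phi^{*2})$. ∎

Next we count the nodes that matter. Call $v$ *close* if $g(a_v)\le3r_v/\epsilon$. Call it *regular* if it is a root, or if it is close and $\|a_v-c_v\|\le r_v/4$. Close nodes that are not regular are *irregular*. By (6), every frontier node is regular or irregular.

**Lemma 12.** *At each scale, at most $K$ regular nodes are present together, and at most $K$ original regular nodes are ever created. The irregular nodes satisfy $\sum r_v^2=O(G')$.*

*Proof.* Consider non-root regular nodes of scale $r$ that are present together and share the center $c_v=c$. Their anchors are more than $r$ apart in $\rho$ and at most $r/2$ apart in Euclidean distance. So the points $\sigma\Pi a_v$ are more than $r/2$ apart. They lie within $3r/\epsilon$ of $\sigma\Pi c$, in a space of dimension at most $\min(d,m)$. Comparing volumes, there are at most $(12/\epsilon+1)^{\min(d,m)}$ of them. Summing over $C$ and allowing for one root gives at most $K$. By (F1), the same count applies to original nodes.

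An irregular node has $r_v<4\|a_v-c_v\|\le4g(a_v)$. Therefore
$$\|\Pi(a_v-c_v)\|\le\frac{3r_v}{\epsilon\sigma}<\frac12\|a_v-c_v\| ,$$
so its anchor is distorted. Now use (F2) and sum $r^2$ over the scales $r<4g(a_v)$. ∎

The last lemma explains the funding rule. For an original node $v$ created at time $t$, let
$$T_v=\{s\le t:\rho(x_s,a_v)\le r_v/2\},\qquad n_v=|T_v|\ge h_v .$$
By (F1), each index lies in $T_v$ for at most two original nodes per scale.

**Lemma 13.** *Each original node $v$ can be given a length $\ell_v$ such that:*

- *(a) $r_v^2/n_v^3\le8\ell_v^3/r_v$;*
- *(b) $r_v^2/h_v^3=O\big((\ell_v^3+\phi^{*3})/r_v\big)$;*
- *(c) the sum of $\ell_v^3/r_v$ is at most $16\Lambda^\rho$ over all original nodes, and at most $16\Lambda_K^\rho$ over the original regular nodes.*

*Proof.* Join each $x_s$ with $s\ge2$ to a nearest earlier point. This gives a tree on every prefix $X_t$, and its squared edge lengths are terms of $\Lambda^\rho$.

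Let $v$ be created at time $t$, with scale $r$. Some point of $X_t$ is more than $r/2$ from $a_v$. Indeed, in line 2 we have $a_v=x_1$ and $r/2\le R_t/2<D_t$. In line 3 we have $r\le R_t/2<D_t$, so $X_t$ does not fit in a ball of radius $r/2$.

Follow a simple path from $a_v$ toward such a point, stopping at the first index outside $T_v$. Assign the longest edge of this path to $v$. Let $\ell_v$ be the minimum of its length and $r$.

(a) The path has at most $n_v$ edges and length more than $r/2$. So $\ell_v\ge r/(2n_v)$.

(b) Let $r'$ be the least scale exceeding $\max(\ell_v,\phi^*)$. It suffices to show $h_v\ge r/(16r')$, which is trivial if $r'>r/16$. Otherwise every edge of the path is shorter than $r'$. So for each integer $i$ with $0\le4ir'\le r/4$, some point of the path has distance from $a_v$ in $[4ir',(4i+1)r']$.

By (F3), some anchor present at line 4 then has distance from $a_v$ in $[(4i-1)r',(4i+2)r']$. These intervals are disjoint and end below $r/2$. There are more than $r/(16r')$ of them.

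(c) The edge assigned to $v$ has an endpoint in $T_v$. So each edge is assigned to at most four nodes per scale. An edge of length $b$ satisfies
$$\sum_r\frac{\min(r,b)^3}r=\sum_{r\le b}r^2+\sum_{r>b}\frac{b^3}r\le4b^2,$$
which proves the first bound. By Lemma 12, the original regular nodes use at most $K$ edges at each scale. Replacing these by the $K$ longest edges overall can only increase the sum, which proves the second. ∎

*Proof of Proposition 8.* By Lemma 11 and the choice of $M$, we have $K\Phi=O(\epsilon^9(G+\Lambda_1^\rho))$.

**Bounding $U_1$.** Small nodes contribute $O(M\Phi)$ by Lemma 11. There are at most $M+1$ large nodes per scale, so by Lemma 13(b,c) they contribute $O(\Lambda^\rho+M\phi^{*2})$. Lemmas 5 and 11 now give $U_1=O(G+\Lambda_K^\rho)$.

**Bounding $U_2$.** Frontier nodes that are not original are small and have $h_v=1$. By Lemmas 11 and 12, they contribute $O(K\Phi+G')$.

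For the original ones, set $\tau=\epsilon^9$. We have
$$1+\ln h_v\le1+\ln n_v\le\tau n_v+O(\tau^{-4})/n_v^3,$$
because $1+\ln s$ exceeds $\tau s$ only when $s=O(\tau^{-1}\ln(1/\tau))$.

Since $v$ is far, every $s\in T_v$ has $g(x_s)\ge r_v$. Hence
$$\sum_vn_vr_v^2\le2\sum_s\sum_{r\le g(x_s)}r^2=O(G).$$
The sum of $r_v^2/n_v^3$ is $O(\Lambda_K^\rho)$ over the regular nodes, by Lemma 13(a,c). It is $O(G')$ over the irregular nodes, by Lemma 12. Altogether, $U_2=O(\epsilon^9G+\epsilon^{-36}(\Lambda_K^\rho+G'))$.

**Bounding $U_3$.** Consider an ordinary round in which $u_t$ is not far, and put $r=r_{u_t}/2<R_{t-1}$. Rounds with $r\le\theta_t$ contribute at most $4\Phi$, so assume $r>\theta_t$.

By the minimality of $u_t$, every anchor of scale $r$ is more than $2r$ from $x_t$. Line 3 therefore creates the node $(x_t,r)$. This node is close, since $g(x_t)\le(1/\epsilon+2)\cdot2r\le3r/\epsilon$. We charge the round to it.

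Irregular nodes receive a total charge of $O(G')$, and small regular nodes receive $O(K\Phi)$. If the node is large and regular, then (F3) at step $t-1$ gives $\rho(x_t,X_{t-1})>r$. There are at most $K$ such nodes per scale. Writing $b_1^2\ge b_2^2\ge\cdots$ for the terms of $\Lambda^\rho$, their total charge is at most
$$4\sum_{i\le K}\sum_{r<b_i}r^2=O(\Lambda_K^\rho).$$
Hence $U_3=O(\epsilon^9G+\Lambda_K^\rho+G')$. ∎

### B.2 Proof of Proposition 9: Averaging over the Projection

The stream and $C$ are independent of $\Pi$. For a fixed $x\ne0$, the ratio $\chi=\|\Pi x\|^2/\|x\|^2$ is distributed as $\chi^2_m/m$. Thus $\mathbb E\chi=1$ and $\mathbb E\chi^2\le3$, and the standard tail bound gives
$$\Pr[|\chi-1|>\epsilon]\le2e^{-m\epsilon^2/8}\le\epsilon^{90}/k .$$
In particular, each $x_t$ is distorted with probability at most $\epsilon^{90}$.

Using the Euclidean nearest center, $g(x_t)^2\le(1+\sigma^2\chi)\,d(x_t,C)^2$ for such a ratio $\chi$. Hence $\mathbb EG\le(1+\sigma^2)\mathcal L_k$. By Cauchy–Schwarz,
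$$\mathbb EG'=O(\sigma^2\epsilon^{45}\mathcal L_k)=O(\epsilon^{43}\mathcal L_k).$$

Using the Euclidean nearest predecessor, $\rho(x_t,X_{t-1})^2\le(1+\sigma^2\chi_t)\,d(x_t,X_{t-1})^2$ for such a ratio $\chi_t$. Therefore
$$\Lambda_K^\rho\le(1+2\sigma^2)\Lambda_K+\sigma^2\sum_{t=2}^n\chi_t\,\mathbb 1[\chi_t>2]\,d(x_t,X_{t-1})^2 .$$
By Cauchy–Schwarz again, the last term has expectation $O(\epsilon^{43}\Lambda(X_n))$. Lemma 5 gives $\Lambda(X_n)\le4\mathcal L_k+\Lambda_K$, which completes the proof. ∎
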